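# Query-independent local community detection in arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local clustering method returns a cluster near a query node, and two nodes of that cluster generally receive different answers. The multi-walker chain of Bian, Ni, Cheng and Zhang reduces this dependence in experiments. We prove that it can be removed, in every simple undirected graph, if the queries share a random seed. Given a volume bound $k$ and a conductance $\phi$, we define disjoint clusters of volume $O(k)$ and conductance $O(\sqrt{\phi}\,\mathrm{polylog}\,k)$. In expectation, they cover 99% of the volume of each set with volume at most $k$ and conductance at most $\phi$. On a graph with $n$ nodes, with probability at least $1-1/n$, every query lists its cluster, or reports that it has none, in time $(k/\phi)\,\mathrm{polylog}\,n$. There is no preprocessing. With an extra factor $k^\delta$ in time, for any fixed $\delta>0$, the conductance improves to $O(\sqrt{\phi\log k})$, the order achieved by PageRank–Nibble. We also obtain a locally computable cluster tree that serves all conductances above $\phi$, at the cost of one more logarithmic factor in conductance.

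**Keywords** Local community detection · Query independence · Random walk with restart · Local computation

## 1 Introduction

Local community detection finds the cluster of a query node without reading the whole network. Speaking of *the* cluster of a node presumes that the answers fit together: if the cluster of $q$ contains $u$, then a query at $u$ should return the same set. Standard random walk methods do not have this property.

Bian et al. [5] showed how strongly random walk with restart (RWR) is biased toward its query. Their multi-walker chain (MWC) ranks nodes by the mean visiting probability of a group of walkers, and in their experiments its accuracy varies much less across the nodes of a community. This raises a basic question. *Can a local method be exactly independent of the query, on every network, while keeping the speed and quality guarantees of local clustering?*

Some way of breaking symmetry is necessary. On a cycle of prime length, a rotation-invariant family of disjoint clusters is empty, consists of singletons, or consists of the whole cycle. This rules out deterministic methods that ignore node names. We let the queries share a random seed and nothing else.

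We answer the question affirmatively, up to polylogarithmic factors. Call a set a *target* if it has volume at most $k$ and conductance at most $\phi$. For any fixed $\eta>0$, the seed determines a family of disjoint clusters with three properties (Theorem 3).

- **Consistency and speed.** With probability at least $1-1/n$, every query returns exactly its cluster, or reports that it has none, in time $(k/\phi)\,\mathrm{polylog}\,n$.
- **Quality.** Every cluster has volume $O(k)$ and conductance $O(\sqrt\phi\,\mathrm{polylog}\,k)$.
- **Coverage.** For every target $S$, a node drawn from $S$ in proportion to degree lies, with probability at least $1-\eta$, in a cluster with at most an $\eta$ fraction of its volume outside $S$.

Targets may overlap, need not be well connected inside, and may be surrounded by an arbitrary graph. Theorem 4 extends the construction so that answers at different resolutions are nested.

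The construction starts from a familiar rounding scheme: nodes receive random clocks, and each node joins the center with the best ratio of visiting probability to clock. Finding one node's center is cheap. The difficulty is to list a cluster. Each of its nodes may border a different community of volume $k$, which may hold a center that wins just that node. Inspecting all these communities takes quadratic time.

We overcome this by giving each center a group of walkers. The center may claim a node only if a capped version of the group's mean-score is high there. Two centers that pass this test at even one common node can find each other by a cheap diffusion (Theorem 2). An entropy argument shows that, for a random walk length, the test rejects little of any target (Theorem 1).

## 2 Related work

**Single-walker methods** Spielman and Teng [21] introduced local clustering with provable guarantees. From a good query in a target, PageRank–Nibble [2] finds a set of conductance $O(\sqrt{\phi\log k})$, with work $\phi^{-1}\mathrm{polylog}\,n$ per unit of output volume. Evolving sets give conductance $O(\sqrt{\phi/\delta})$ with work $k^\delta\phi^{-1/2}\mathrm{polylog}\,n$ per unit [3]. Faster PageRank primitives appear in [8], and stronger guarantees for well-connected targets in [18, 23]. These methods may return different overlapping sets for different queries. We do not match the logarithm-free bound of [3] or its dependence on $\phi$ in time.

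**Multi-walker methods** Alamgir and von Luxburg [1] tie walkers together, and MWC [5] restarts each walker at the likely positions of the others. We borrow the mean-score of a group from [5]. Our model is different, and we make no claim about MWC itself.

**Consistent local access** Sharing a seed among queries is standard for local computation algorithms [19]. Partition oracles [10] give consistent access to decompositions of bounded-degree hyperfinite graphs. The closest work to ours is that of Kumar, Seshadhri and Stolman [15]; see also [14]. They use truncated diffusions from randomly ordered anchors to obtain a polynomial-time oracle for bounded-degree graphs in a minor-closed family. Their guarantee bounds the total number of cut edges. Spectral clustering oracles [9, 12] use preprocessing and assume that the graph splits into expanders. Kapralov and Kochetkova [11] allow arbitrary noise around expanding clusters and classify most pairs of nodes in sublinear time. To our knowledge, no earlier method combines exact consistency, nearly linear local time and a guarantee for each target in an arbitrary graph.

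**Tools** Rounding by shared clocks comes from correlated sampling and graph decomposition [7, 13, 17]. Lemma 2 is a local version of the known principle that entropy controls the distance between neighboring walks [4]. Looking for a doubling that barely flattens a walk is an idea used in work on expansion in groups [6]. Our last step is flow-based cut improvement [16], with the early stopping of [18].

## 3 Competing groups of walkers

### 3.1 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none isolated. Write $d(u)$ for the degree, $\mathrm{vol}(S)=\sum_{u\in S}d(u)$, and $e(X,Y)$ for the number of edges between disjoint sets. Put $\partial S=e(S,V\setminus S)$ and $\Phi(S)=\partial S/\mathrm{vol}(S)$. This is the usual conductance when $\mathrm{vol}(S)\le\mathrm{vol}(V)/2$. Let $\pi_S$ be the distribution on $S$ proportional to degree. We assume $2\le k\le \mathrm{vol}(V)$ and $0<\phi\le1$.

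An algorithm knows $n,k,\phi$ and reads degrees and adjacency lists. The seed holds independent random numbers indexed by the nodes, and one global random number. Reading a seed entry and performing a real arithmetic operation take unit time.

Let $P$ be the transition matrix of the simple random walk, and let
$$R_\lambda=\lambda\big((1+\lambda)I-P\big)^{-1}.$$
Row $u$ is the RWR vector of $u$ with restart probability $\lambda/(1+\lambda)$. It is also the law of the endpoint of a walk whose length is geometric with mean $1/\lambda$.

These matrices commute. Any product $Q$ of them is stochastic, and its *density* $\overline Q(u,v)=Q(u,v)/d(v)$ is symmetric and at most 1. Moreover,
$$\mathrm{vol}\{v:\overline Q(u,v)\ge x\}\le 1/x. \tag{1}$$

We recall the push procedure [2]. Given a subprobability vector $s$, it starts from $p=0$ and $r=s$. While some $r(u)\ge\tau d(u)$, it moves the fraction $\lambda/(1+\lambda)$ of $r(u)$ to $p(u)$ and spreads the rest equally over the neighbors. This preserves $sR_\lambda=p+rR_\lambda$. The pushed degrees sum to at most $(1+1/\lambda)/\tau$, and at the end $0\le sR_\lambda-p\le\tau d$.

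Suppose that $Q$ has $a$ factors, each with rate at least $\phi$. Apply push to them in turn with tolerance $\tau/a$, where $\tau\le1$. Since $dR_\lambda=d$, the errors add. We obtain a deterministic procedure $\mathrm{DIFF}(u,Q,\tau)$ that returns a sparse function $g\ge0$ with
$$\overline Q(u,\cdot)-\tau\le g\le\overline Q(u,\cdot)\qquad\text{in time } O\big(a^2\log n/(\phi\tau)\big). \tag{2}$$

### 3.2 The parameters

Fix constants $\eta,\delta\in(0,1/3]$. Let $\varepsilon\le\delta/100$ be a sufficiently small positive constant depending only on them. Hidden constants and exponents of logarithms may depend on $\eta,\delta$ unless stated otherwise.

A parameter $b\ge\exp(\varepsilon^{-3})$ trades time against conductance. Set
$$\xi_0=\frac{\varepsilon^2}{k},\qquad \Lambda(x)=\Big(\frac{bx}{\xi_0}\Big)^{\varepsilon},\qquad J=\Big\lceil\varepsilon^{-3}\ln\Big(1+\frac{\ln(1/\xi_0)}{\ln b}\Big)\Big\rceil,\qquad \lambda=\frac{2^J\phi}{\varepsilon^2}.$$
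Let $\ell=\ln(n/\varepsilon)$, and let $\kappa$ be the smallest integer power of two that is at least $\varepsilon^{-3}\sqrt{\lambda\ln(1+k)}$. Note that $\Lambda(x)\ge\exp(\varepsilon^{-2})$ for $x\ge\xi_0$.

The seed selects $j$ uniformly from $\{0,\dots,J-1\}$. All walkers use
$$M=R_\lambda^{2^j}.$$
Write $m$ and $m_2$ for the densities of $M$ and $M^2$, and $M_u$ for row $u$ of $M$.

### 3.3 Centers, mean-scores and cells

Each node $c$ has an independent exponential clock $\xi_c$ of rate $d(c)$. It is a *center* if $\xi_0\le\xi_c\le1/\varepsilon$. Intuitively, it looks for a cluster of volume about $1/\xi_c$, with slack $\Lambda_c=\Lambda(\xi_c)$. Each center defines three objects.

**Bids** Let $y_c(u)=m(u,c)/\xi_c$. The bid function is $\hat y_c=\mathrm{DIFF}(c,M,\varepsilon\xi_c)/\xi_c$, so that
$$y_c-\varepsilon\le\hat y_c\le y_c. \tag{3}$$

**Base** Let $B_c$ be the set on which $\mathrm{DIFF}(c,M^2,\xi_c/\Lambda_c)$ is at least $\xi_c/\Lambda_c$. Then
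$$\{w:m_2(c,w)\ge2\xi_c/\Lambda_c\}\subseteq B_c\subseteq\{w:m_2(c,w)\ge\xi_c/\Lambda_c\},\qquad \mathrm{vol}(B_c)\le\Lambda_c/\xi_c. \tag{4}$$

**Mean-score** Using its own part of the seed, $c$ places $K=\lceil1000\Lambda_c^4\ell\rceil$ walkers at independent nodes $w_i\sim\pi_{B_c}$. With $g_i=\mathrm{DIFF}(w_i,M,\xi_c/(20\Lambda_c))$, the *capped mean-score* is
$$\hat\sigma_c(u)=\frac{\mathrm{vol}(B_c)}{K}\sum_{i=1}^K\min\{g_i(u),\Lambda_c\xi_c\}.$$
We set it to zero if $B_c$ is empty. It estimates
$$\sigma_c(u)=\sum_{w\in B_c}d(w)\min\{m(u,w),\Lambda_c\xi_c\}.$$
This quantity is close to 1 when a walk from $u$ ends in $B_c$ and is widely spread there.

Given $j$ and the clocks, $\hat\sigma_c(u)$ is an average of $K$ independent variables in $[0,\Lambda_c^2]$. By (2) and (4), their mean is within $0.05$ of $\sigma_c(u)$. Hoeffding's inequality and a union bound show that, except with probability $2\varepsilon^5/n^3$,
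$$|\hat\sigma_c(u)-\sigma_c(u)|\le0.1\quad\text{for all centers }c\text{ and all }u\in V. \tag{5}$$

**Definition 1** A center $c$ *claims* $u$ if $\hat y_c(u)>\varepsilon$ and $\hat\sigma_c(u)\ge0.7$. Each claimed node goes to its highest-bidding claimant, with ties broken by node name. The *cell* $A_c$ is the set of nodes that go to $c$.

The cells are disjoint, and their definition involves no query. By (1) and (3),
$$\mathrm{vol}(A_c)\le1/(\varepsilon\xi_c)\le k/\varepsilon^3. \tag{6}$$

### 3.4 From cells to clusters

A cell may have a ragged boundary, so we trim it.

**Lemma 1** *Given $A\subseteq V$, a deterministic procedure finds, in time $O((1+1/\kappa)\mathrm{vol}(A)\log n)$, a set $T\subseteq A$ with $\partial T\le3\kappa\,\mathrm{vol}(A)$. For every $F:V\to[0,1]$ that vanishes outside $A$,*
$$\mathrm{vol}(A\setminus T)\le\frac1\kappa\sum_{uv\in E}|F(u)-F(v)|+\sum_{u\in A}d(u)(1-F(u)).$$

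*Proof* See Appendix A.1. □

**Definition 2** Let $T_c$ be the result of trimming $A_c$. It is a *cluster* if $\mathrm{vol}(T_c)\ge\mathrm{vol}(A_c)/2$ and $\mathrm{vol}(A_c)\ge1/(\xi_c\Lambda_c)$. The family of clusters is $\mathcal T$.

For every seed, the clusters are disjoint and have conductance at most $\psi=6\kappa$.

## 4 Coverage and locality

### 4.1 Coverage of a target

**Theorem 1** *Let $S$ be a target, and draw $q\sim\pi_S$ independently of the seed. With probability at least $1-\eta$, the node $q$ lies in a cluster $T$ with $\mathrm{vol}(T\setminus S)\le\eta\,\mathrm{vol}(T)$.*

*Proof* See Appendix A.2. □

A target may be covered by several clusters. A well-connected target is recovered as one.

**Corollary 1** *Suppose that a target $S$ satisfies $e(X,S\setminus X)\ge(\psi/\eta)\min\{\mathrm{vol}(X),\mathrm{vol}(S\setminus X)\}$ for all $X\subseteq S$. With probability at least $1-\eta$, some cluster $T$ satisfies $\mathrm{vol}(S\triangle T)\le3\eta\,\mathrm{vol}(S)$.*

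*Proof* Take $T$ from Theorem 1 and let $X=S\cap T$. Since $e(X,S\setminus X)\le\psi\,\mathrm{vol}(T)$, one of $X$ and $S\setminus X$ has volume at most $\eta\,\mathrm{vol}(T)$. It must be $S\setminus X$. Hence $\mathrm{vol}(S\triangle T)\le2\eta\,\mathrm{vol}(T)\le2\eta\,\mathrm{vol}(S)/(1-\eta)$. □

### 4.2 Rival centers are close

Two centers are *rivals* if they claim a common node. For use in Sect. 6, we allow them to come from two copies of the construction with the same $k,b,j$ and conductance parameters $\phi'\le\phi$. Primes refer to the second copy.

**Theorem 2** *Assume (5) in both copies. If $c$ and $c'$ are rivals, then*
$$\overline{M(M')^3}\,(c,c')\ge\frac{\xi_{c'}}{5\Lambda_c^2\Lambda_{c'}}.$$
*If they belong to the same copy, then also $\xi_{c'}\ge\xi_c/(5\Lambda_c^2)$.*

*Proof* See Appendix A.3. □

Thus a center can find all its rivals by diffusions started at itself. It does not need a separate diffusion for each node that it claims.

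## 5 Algorithm

Divide the centers into *classes* $t=\xi_0,2\xi_0,4\xi_0,\dots$, with $t\le1/\varepsilon$. Class $t$ contains the centers with $t\le\xi_c<2t$.

**Algorithm 1: SEARCH$(x,Q,\rho,t)$**

1. Compute $g=\mathrm{DIFF}(x,Q,\rho t/2)$.
2. Return the centers $c$ of class $t$ with $g(c)\ge\rho t/2$.

By (2), the output includes every center of class $t$ with $\overline Q(x,c)\ge\rho t$.

**Algorithm 2: CELL$(c)$**

1. Compute the claims and bids of $c$.
2. For each class $t>\xi_c/(10\Lambda_c^2)$, call SEARCH$(c,M^4,1/(5\Lambda_c^2\Lambda(2t)),t)$. Compute the claims and bids of every center returned.
3. Return the nodes claimed by $c$ that it loses to none of these centers.

**Algorithm 3: QUERY$(q)$**

1. For each class $t$ in decreasing order, and each $c$ returned by SEARCH$(q,M,\varepsilon,t)$, compute CELL$(c)$. Stop at the first cell that contains $q$.
2. If a cell was found, trim it. If the result is a cluster containing $q$, return it.
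3. Otherwise return "none".

The following theorem is our main result.

**Theorem 3** *Fix $\eta,\delta\in(0,1/3]$. Let $G$ be any simple undirected graph without isolated nodes, and let $2\le k\le\mathrm{vol}(V)$ and $0<\phi\le1$. For either choice of $b$ below, the following hold.*

1. *The clusters of $\mathcal T$ are disjoint, with volume $O(k)$ and conductance at most $\psi$.*
2. *Every target is covered in the sense of Theorem 1.*
3. *With probability at least $1-1/n$ over the shared seed, simultaneously for all $q$, QUERY$(q)$ returns the cluster containing $q$, or "none" if there is no such cluster. Its time is at most $\phi^{-1}\mathrm{polylog}\,n$ times the entry in the table.*

| $b$ | $\psi$ | Query returning $T$ | Any query |
|---|---|---|---|
| $\exp(\varepsilon^{-3})$ | $O(\sqrt\phi\,\mathrm{polylog}\,k)$ | $O(\mathrm{vol}(T)^{1-\delta}k^\delta)$ | $O(k)$ |
| $k\exp(\varepsilon^{-3})$ | $O(\sqrt{\phi\log k})$ | $O(\mathrm{vol}(T)\,k^\delta)$ | $O(k^{1+\delta})$ |

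*Proof* See Appendix A.4. □

As with PageRank–Nibble, the conductance bound is informative only when $\phi$ is small enough that $\psi<1$. In the second setting, Corollary 1 applies when the squared internal conductance exceeds a constant times $\phi\log k$. This is a gap condition of the kind studied in [23]. Every node of the recovered cluster, including those on its boundary, then returns the identical set.

## 6 One cluster tree for all resolutions

Clusters computed with different values of $\phi$ may still cross. The next theorem removes this inconsistency. A family is *laminar* if any two members are nested or disjoint.

**Theorem 4** *In the setting of Theorem 3, let $1/k\le\phi\le1$. The seed determines a laminar family $\mathcal L$ of sets of volume $O(k)$ with the following properties.*

1. *With probability at least $1-1/n$, every query lists all members of $\mathcal L$ that contain it, in time $O(k^{1+\delta}\phi^{-1}\mathrm{polylog}\,n)$.*
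2. *Let $S$ be any nonempty set with $\mathrm{vol}(S)\le k$, and draw $q\sim\pi_S$. With probability at least $1-\eta$, the node $q$ lies in some $T\in\mathcal L$ with*
$$\mathrm{vol}(T\setminus S)\le\eta\,\mathrm{vol}(T),\qquad \Phi(T)=O\Big(\sqrt{\max\{\Phi(S),\phi\}}\,\log^{3/2}k\Big).$$

*Proof* See Appendix A.5. □

## 7 Conclusion

With a shared seed, local clustering can be made exactly independent of the query, at a polylogarithmic cost in conductance and in time measured against the volume bound. The capped mean-score is what makes it possible to list a cluster in nearly linear time. Our constants and logarithmic exponents are large, and we report no experiments. We leave open whether the same consistency is possible with conductance $O(\sqrt\phi)$ in almost linear time.

## Appendix A

### A.1 The proof of Lemma 1

Merge $V\setminus A$ into a sink. Give each edge capacity 1 in both directions, and join a source to each $u\in A$ with capacity $\kappa d(u)$. Run $h=\lceil1/\kappa\rceil$ phases of Dinic's algorithm, processing nodes by name. Each phase takes time $O(\mathrm{vol}(A)\log n)$ [20] and increases the residual distance from source to sink. At the end this distance is at least $h+2$, possibly infinite.

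Let $s(u)$ be the flow from the source to $u$. Let $U_i$ be the set of nodes of $A$ at residual distance at most $i$ from the source. Choose $i\in\{1,\dots,h\}$ minimizing $\mathrm{vol}(U_{i+1}\setminus U_i)$, and put $T=U_i$. The minimum is at most $\kappa\,\mathrm{vol}(A)$.

An edge leaving $T$ is either saturated outward or ends in $U_{i+1}\setminus U_i$. Suppose that $x$ edges are saturated outward and $x'$ are not. Then $x'\le\kappa\,\mathrm{vol}(A)$. Flow conservation gives $x-x'\le\sum_{u\in T}s(u)\le\kappa\,\mathrm{vol}(A)$. Hence $\partial T\le3\kappa\,\mathrm{vol}(A)$.

Every node of $A\setminus T$ has a saturated source arc, so $\kappa\,\mathrm{vol}(A\setminus T)\le\sum_u s(u)$. For any feasible flow, conservation shows that $\sum_u s(u)F(u)$ is the sum over edges $uv$ of the net flow from $u$ to $v$ times $F(u)-F(v)$. Therefore
$$\sum_u s(u)\le\sum_{uv\in E}|F(u)-F(v)|+\kappa\sum_{u\in A}d(u)(1-F(u)). \tag{7}$$
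This proves the lemma. □

### A.2 The proof of Theorem 1

In this subsection all hidden constants are absolute. Fix a target $S$, and put $L=\ln(1+k)$.

At every step, the law of a walk started from $\pi_S$ is at most $d/\mathrm{vol}(S)$. Each step therefore exits $S$ with probability at most $\phi$. Averaging over the length gives
$$\sum_{u\in S}\pi_S(u)\,R_\lambda^{2^i}(u,V\setminus S)\le2^i\phi/\lambda\le\varepsilon^2\qquad(0\le i\le J). \tag{8}$$

We first show that neighbors in $S$ have similar walks.

**Lemma 2** *For every $j$, with $E(S)$ the set of edges inside $S$,*
$$\sum_{uv\in E(S)}\|M_u-M_v\|_1\le2\sqrt{\lambda L}\,\mathrm{vol}(S).$$

*Proof* Multiplying by a stochastic matrix does not increase the $\ell_1$ norm of a row vector, so it suffices to treat $R_\lambda$. For $c\in V$, let $r_c(u)=R_\lambda(u,c)$ and $a_c=\sum_u\pi_S(u)r_c(u)$. Then $\sum_c a_c=1$. We omit nodes $c$ with $a_c=0$, since $r_c$ then vanishes on $S$. The definition of $R_\lambda$ gives
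$$\sum_{v:\,uv\in E}(r_c(u)-r_c(v))=\lambda d(u)(\mathbf 1_{u=c}-r_c(u)).$$

On $S$, the function $f_c=\ln(1+r_c/a_c)$ takes values in $[0,L]$, because $r_c(u)\le a_c\mathrm{vol}(S)$. Multiply the identity by $f_c(u)$, sum over $u\in S$, and drop the nonpositive terms on the right:
$$\sum_{uv\in E(S)}(r_c(u)-r_c(v))(f_c(u)-f_c(v))\le L\Big(\lambda d(c)\mathbf 1_{c\in S}+\sum_{uv\in E,\ u\in S,\ v\notin S}r_c(v)\Big).$$
Summed over $c$, the right side is at most $L(\lambda+\phi)\mathrm{vol}(S)\le2\lambda L\,\mathrm{vol}(S)$. Since $(x-z)(\ln x-\ln z)\ge(x-z)^2/(x+z)$ for $x,z>0$, we get
$$\sum_c\sum_{uv\in E(S)}\frac{(r_c(u)-r_c(v))^2}{r_c(u)+r_c(v)+2a_c}\le2\lambda L\,\mathrm{vol}(S).$$
The denominators sum to at most $2\,\mathrm{vol}(S)$. The Cauchy–Schwarz inequality finishes the proof. □

Next we show that doubling the walk usually changes its density by much less than the slack.

**Lemma 3** *Draw $j$ uniformly, $q\sim\pi_S$, and $c,w$ independently from $M_q$. Put $z_1=m(q,c)$, $z_2=m_2(c,w)$ and $z_3=m(q,w)$. With probability $1-O(\varepsilon)$, we have $c\in S$ and, for $i=1,2,3$,*
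$$z_i\ge\varepsilon/k,\qquad \Lambda(z_1)^{-1/4}\le z_i/z_1\le\Lambda(z_1)^{1/4}.$$

*Proof* Call this law $\mu$. Let $\nu$ be the law obtained by drawing $j$, then $c\sim\pi_S$, $q\sim M_c$ and $w\sim M_q$. By reversibility, the two laws agree on outcomes with $c,q\in S$. By (8), their total variation distance is at most $\varepsilon^2$. We first work under $\nu$.

Define $h(z)=\ln b+\ln^+(z/\xi_0)$ and $f=\ln h$, where $\ln^+=\max\{\ln,0\}$. Let $\Psi_i$ be the mean of $f(\overline Q(x,x'))$ for $Q=R_\lambda^{2^i}$, $x\sim\pi_S$ and $x'\sim Q(x,\cdot)$. Given $j$, the means of $f(z_1)$ and $f(z_2)$ are $\Psi_j$ and $\Psi_{j+1}$. Hence
$$\mathbb E_\nu[f(z_1)-f(z_2)]=\frac{\Psi_0-\Psi_J}{J}\le\frac{f(1)-f(0)}J\le\varepsilon^3.$$

For fixed $j$ and $c$,
$$\mathbb E_\nu[z_2/z_1\mid j,c]\le\sum_{q,w}d(q)M(q,w)m_2(c,w)=\sum_w d(w)m_2(c,w)=1.$$
Also $(f(z_2)-f(z_1))_+\le\ln^+(z_2/z_1)/\ln b\le\varepsilon^3z_2/z_1$. Together these bounds give $\mathbb E_\nu|f(z_1)-f(z_2)|\le3\varepsilon^3$. Thus $|f(z_1)-f(z_2)|\le\varepsilon/10$ except with probability $30\varepsilon^2$.

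The event that $q\in S$ and $z_1<\varepsilon/k$ has probability at most $\varepsilon\,\mathrm{vol}(S)/k\le\varepsilon$. The same holds for $w$ and $z_2$. By (8), $z_1,z_2\ge\varepsilon/k$ except with probability $O(\varepsilon)$.

Transfer these conclusions to $\mu$. This law is symmetric in $c$ and $w$, so they also hold with $z_3$ in place of $z_1$. On the resulting event, all $z_i\ge\xi_0$ and $|f(z_i)-f(z_1)|\le\varepsilon/5$. Therefore
$$|\ln(z_i/z_1)|=|h(z_i)-h(z_1)|\le(e^{\varepsilon/5}-1)h(z_1)\le\tfrac14\ln\Lambda(z_1).\qquad\square$$

*Proof of Theorem 1* We construct test functions for Lemma 1. Define $y_x(u)=m(u,x)/\xi_x$ for every node $x$, whether or not it is a center. Let $\tilde y_x$ be $y_x$ clipped to $[\varepsilon,1/\varepsilon]$, and let $\chi$ denote clipping to $[0,1]$. Put
$$H_c(u)=\chi\Big(\frac{\tilde y_c(u)-\max_{x\ne c}\tilde y_x(u)}{\varepsilon}-1\Big).$$
For each $u$, at most one $H_c(u)$ is positive. For a center $c\in S$ and a node $u\in S$, set
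$$F_c(u)=H_c(u)\,\chi(10\sigma_c(u)-8).$$
In all other cases set $F_c(u)=0$.

If $F_c(u)>0$, then $y_c(u)>2\varepsilon$, $y_c(u)>y_x(u)+\varepsilon$ for all $x\neq c$, and $\sigma_c(u)>0.8$. Under (5), inequality (3) then shows that $c$ claims $u$ and outbids every other center. Hence $F_c$ vanishes outside $A_c$.

We bound four quantities:
$$X_1=\sum_{u\in S}d(u)\Big(1-\sum_cF_c(u)\Big),\qquad X_2=\sum_{\text{centers }c\in S}\mathrm{vol}(A_c\setminus S),$$
$$X_3=\frac1\kappa\sum_c\sum_{uv\in E}|F_c(u)-F_c(v)|,\qquad X_4=\sum_{\text{centers }c\in S}\frac1{\xi_c\Lambda_c}.$$

**Step 1: $\mathbb EX_1=O(\sqrt\varepsilon)\,\mathrm{vol}(S)$.** Draw $q\sim\pi_S$. Given $j$ and $q$, the variables $1/y_x(q)$ are independent exponentials with rates $M(q,x)$. Their minimum $Z$ is a standard exponential, and the minimizer $c$ has law $M_q$. The gap to the next value is exponential with rate at most 1.

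With probability $1-O(\sqrt\varepsilon)$, we therefore have $\varepsilon\le Z\le\varepsilon^{-1/4}/2$ and a gap of at least $\sqrt\varepsilon$. On this event $3\varepsilon\le y_c(q)\le1/\varepsilon$, and for $x\ne c$,
$$y_c(q)-y_x(q)\ge\frac{\sqrt\varepsilon}{Z(Z+\sqrt\varepsilon)}\ge2\varepsilon.$$
Thus $H_c(q)=1$.

Now draw $w\sim M_q$ independently of the clocks. With probability $1-O(\varepsilon)$, the conclusion of Lemma 3 holds and $\varepsilon\le Z\le1/\varepsilon$. Then $c\in S$, and $\xi_c=Zz_1$ lies in $[\xi_0,1/\varepsilon]$, so $c$ is a center. Moreover, $\Lambda(z_1)\le\varepsilon^{-\varepsilon}\Lambda_c\le2\Lambda_c$. Hence $z_2$ and $z_3$ are within a factor
$$(2\Lambda_c)^{1/4}/\varepsilon\le\Lambda_c/2$$
of $\xi_c$. By (4), this gives $w\in B_c$ and $m(q,w)\le\Lambda_c\xi_c$.

Given $j$, $q$ and the clocks, with $c$ a center, the probability that $w$ has these last two properties is at most $\sigma_c(q)$. By Markov's inequality, with probability $1-O(\varepsilon)$ the node $c$ is a center in $S$ and $\sigma_c(q)\ge0.9$. Altogether, $F_c(q)=1$ with probability $1-O(\sqrt\varepsilon)$.

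**Step 2: $\mathbb EX_2\le\varepsilon\,\mathrm{vol}(S)$.** If $u\in A_c$, then $y_c(u)>\varepsilon$. Given $j$, this has probability at most $M(u,c)/\varepsilon$. Multiply by $d(u)$, sum over $u\notin S$ and $c\in S$, and use reversibility and (8).

**Step 3: $\mathbb EX_3\le\varepsilon\,\mathrm{vol}(S)$.** Fix $j$. The variable $d(x)\xi_x$ has density at most 1. So a number $s>0$ lies between $y_x(u)$ and $y_x(v)$ with probability at most $|M(u,x)-M(v,x)|/s$. Integrating over $s\in[\varepsilon,1/\varepsilon]$ gives
$$\mathbb E\sum_x|\tilde y_x(u)-\tilde y_x(v)|\le2\ln(1/\varepsilon)\|M_u-M_v\|_1.$$

At most two nodes $c$ have $H_c(u)\ne H_c(v)$, and each difference is at most $\varepsilon^{-1}\sum_x|\tilde y_x(u)-\tilde y_x(v)|$. Also $|\sigma_c(u)-\sigma_c(v)|\le\|M_u-M_v\|_1$ and $\sum_cH_c\le1$. For $u,v\in S$ it follows that
$$\mathbb E\sum_c|F_c(u)-F_c(v)|\le\Big(\frac{4\ln(1/\varepsilon)}\varepsilon+10\Big)\|M_u-M_v\|_1.$$
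Each edge leaving $S$ contributes at most 1, and edges outside $S$ contribute nothing. Using Lemma 2 and $\phi\le\sqrt{\lambda L}$, we obtain $\kappa\,\mathbb EX_3\le\varepsilon^{-2}\sqrt{\lambda L}\,\mathrm{vol}(S)$ for small $\varepsilon$. The choice of $\kappa$ gives the bound.

**Step 4: $\mathbb EX_4\le\varepsilon\,\mathrm{vol}(S)$.** The clock $\xi_c$ has density at most $d(c)$. Hence
$$\mathbb EX_4\le\mathrm{vol}(S)\int_{\xi_0}^\infty\frac{dx}{x\Lambda(x)}=\frac{\mathrm{vol}(S)}{\varepsilon b^\varepsilon}\le\varepsilon\,\mathrm{vol}(S).$$

**Step 5: combining the bounds.** Assume (5), and consider only centers in $S$. The part of $S$ outside their cells has volume at most $X_1$. By Lemma 1 and disjointness, trimming removes total volume at most $X_1+X_2+X_3$ from these cells. Discarding the cells that lose more than half their volume at most doubles this loss. Discarding the cells that are too small loses at most $X_4$ more. Adding the failure probability of (5), we find
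$$\Pr[q\text{ lies in no cluster with center in }S]=O(\sqrt\varepsilon). \tag{9}$$

Among these clusters, those with more than an $\eta$ fraction of their volume outside $S$ have total volume at most $X_2/\eta$. The overall failure probability is $O(\sqrt\varepsilon)+\varepsilon/\eta$, which is at most $\eta$ for small $\varepsilon$. □

### A.3 The proof of Theorem 2

For $\lambda'\le\lambda$, the resolvent identity reads
$$R_{\lambda'}=R_\lambda\Big(\frac{\lambda'}\lambda I+\Big(1-\frac{\lambda'}\lambda\Big)R_{\lambda'}\Big).$$
Thus $M'=MN$ for a stochastic matrix $N$.

Let $u$ be claimed by both centers, and define the row vector
$$a(w)=\mathbf 1_{w\in B_c}\,d(w)\min\{m(u,w),\Lambda_c\xi_c\}.$$
It satisfies $a\le M_u$, and its mass is $\sigma_c(u)\ge0.6$ by (5). By (4), it also satisfies $a\le\Lambda_c^2M^2(c,\cdot)$.

Now $(M_uN)(B_{c'})=M'(u,B_{c'})\ge\sigma_{c'}(u)\ge0.6$. Since $M_u-a$ has mass at most $0.4$, we get $(aN)(B_{c'})\ge0.2$. Hence
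$$(M^2N)(c,B_{c'})\ge\frac1{5\Lambda_c^2}.$$
Every $w\in B_{c'}$ has $m_2'(w,c')\ge\xi_{c'}/\Lambda_{c'}$. Since $M^2N(M')^2=M(M')^3$, the first assertion follows.

Suppose that both centers belong to the same copy, and define $a'$ from $c'$ as above. Both vectors are at most $M_u$, so $\min\{a,a'\}$ has mass at least $0.2$. It is supported on $B_c$ and is at most $\Lambda_{c'}\xi_{c'}d$. By (4),
$$0.2\le\Lambda_{c'}\xi_{c'}\Lambda_c/\xi_c.$$
If $\xi_{c'}<\xi_c$, then $\Lambda_{c'}\le\Lambda_c$ and the second assertion follows. Otherwise it is immediate. □

### A.4 The proof of Theorem 3

Parts 1 and 2 follow from Definition 2, inequality (6) and Theorem 1. We have $\psi=O(2^{J/2}\sqrt{\phi\log k})$. The first choice of $b$ gives $2^J=O(\mathrm{polylog}\,k)$, and the second gives $J=O(1)$. This yields the values of $\psi$ in the table.

**Correctness** Assume (5). By Theorem 2, a rival of $c$ belongs to a class $t>\xi_c/(10\Lambda_c^2)$, and its $M^4$-density from $c$ is at least $t/(5\Lambda_c^2\Lambda(2t))$. Hence CELL$(c)$ finds every rival and returns $A_c$. A center of class $t$ that claims $q$ has $m(q,c)>\varepsilon t$, so QUERY finds the cell of $q$ if there is one. Trimming depends only on that cell.

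**The size of a search** In a call to SEARCH, the set $\{g\ge\rho t/2\}$ has volume at most $2/(\rho t)$ by (1). It is determined by $j$ and, in a call from CELL, by the caller's clock. Condition on these. The number of other nodes in the set with clock below $2t$ is a sum of independent indicators, with mean at most $4/\rho$. By Chernoff's bound, it exceeds $24\ell/\rho$ with probability at most $2^{-24\ell}\le(\varepsilon/n)^{16}$.

There are at most $6\ell$ classes, and so at most $12n\ell$ possible calls. Except with probability $\varepsilon/n^3$, statement (5) holds and every call returns $O(\ell/\rho)$ centers. Assume this event.

**Complexity** Let $O^*$ hide a factor $4^J\phi^{-1}\mathrm{polylog}\,n$. For both choices of $b$, this factor is $O(\phi^{-1}\mathrm{polylog}\,n)$. Each diffusion has at most $2^{J+1}$ factors. By (2), computing the claims and bids of a center takes time $O^*(\Lambda_c^5/\xi_c)$.

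In CELL$(c)$, class $t$ yields $O(\ell\Lambda_c^2\Lambda(t))$ centers and costs $O^*(\Lambda_c^2\Lambda(t)^6/t)$. These costs decrease geometrically with $t$. The smallest class used lies in $(\xi_c/(10\Lambda_c^2),\xi_c]$. Thus CELL$(c)$ costs $O^*(\Lambda_c^{10}/\xi_c)$.

QUERY examines $O(\ell)$ centers per class. By another geometric sum, its cost down to class $t$ is $O^*(\Lambda(t)^{10}/t)$. Trimming fits within this bound, by (6) and $1/\kappa\le1/\phi$. Taking $t=\xi_0$ bounds every query by $O^*(b^{10\varepsilon}k)$.

If the query returns $T=T_c$, then Definition 2 and (6) give
$$\frac1{2\xi_c\Lambda_c}\le\mathrm{vol}(T)\le\frac1{\varepsilon\xi_c}.$$
Its cost is therefore
$$O^*\big(\Lambda_c^{11}\mathrm{vol}(T)\big)=O^*\Big(\mathrm{vol}(T)\big(bk/\mathrm{vol}(T)\big)^{11\varepsilon}\Big).$$
Substituting the two values of $b$, with $\varepsilon\le\delta/100$ and $\mathrm{vol}(T)=O(k)$, completes the table. □

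### A.5 The proof of Theorem 4

**The family** Let $r=\lfloor\log_2(1/\phi)\rfloor$. For each *level* $i=0,\dots,r$, run the construction with conductance parameter $2^{-i}$ and $b=k\exp(\varepsilon^{-3})$. Use one common $j$, with all other randomness independent between levels. The values $\kappa_i$ are nonincreasing in $i$.

We now trim exactly: a cell $A$ of level $i$ is replaced by the inclusion-minimal $T\subseteq A$ minimizing $\partial T+\kappa_i\mathrm{vol}(A\setminus T)$. This is a minimum cut in the network of Appendix A.1. The max-flow min-cut theorem and (7) show that both inequalities of Lemma 1 still hold.

A maximum flow on $a$ arcs with integer capacities at most $U\ge2$ can be computed deterministically in time $a^{1+o(1)}\log U$ [22]. After scaling by a power of two, exact trimming thus takes time $O(k^{1+o(1)})$.

Write $u\equiv_i v$ if, at every level $i'\ge i$, the two nodes lie in the same cluster or both lie in none. The relation $\equiv_i$ refines $\equiv_{i+1}$, so the equivalence classes of all these relations form a laminar family. A *piece* of level $i$ is an equivalence class of $\equiv_i$ contained in a cluster of level $i$. Let $\mathcal L$ consist of all pieces.

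**Quality** Let $T$ be a cluster of level $i$, and let $T'$ be a cluster of level $i'>i$. Comparing the minimizer $T'$ with $T'\setminus T$ gives
$$e(T'\cap T,V\setminus T')\le e(T'\cap T,T'\setminus T)+\kappa_{i'}\mathrm{vol}(T'\cap T).$$
Sum over the disjoint clusters of level $i'$. That level separates the endpoints of at most $\partial T+\kappa_{i'}\mathrm{vol}(T)\le7\kappa_i\mathrm{vol}(T)$ edges inside $T$. The boundaries of the level-$i$ pieces of $T$ therefore sum to at most $14(r+1)\kappa_i\mathrm{vol}(T)$. Hence the pieces with conductance above $14(r+1)\kappa_i/\varepsilon$ have total volume at most $\varepsilon\,\mathrm{vol}(T)$.

Given $S$, choose $i$ with $2^{-i-1}<\max\{\Phi(S),\phi\}\le2^{-i}$. Then $S$ is a target at level $i$, and Appendix A.2 applies. Consider the level-$i$ pieces of clusters with center in $S$. By (9), they contain $q$ with probability $1-O(\sqrt\varepsilon)$.

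Those with conductance above the stated bound have total volume at most $\varepsilon(\mathrm{vol}(S)+X_2)$. Those with more than an $\eta$ fraction outside $S$ have total volume at most $X_2/\eta$. Since $\mathbb EX_2\le\varepsilon\,\mathrm{vol}(S)$, the failure probability is at most $\eta$ for small $\varepsilon$. Finally, $r+1=O(\log k)$ and $\kappa_i=O(\sqrt{2^{-i}\log k})$. This proves part 2.

**Complexity** At each level $i$, use QUERY to find the cluster $T$ of $q$, if any, and its center $c$. A cluster of level $i'>i$ that meets $T$ has a center that is a rival of $c$. By Theorem 2, all such centers are returned by
$$\mathrm{SEARCH}\big(c,\;M(M')^3,\;1/(5\Lambda_c^2\Lambda(2t)),\;t\big),$$
applied to the centers of level $i'$ as $t$ ranges over all classes. Compute and trim their cells. This determines the level-$i'$ cluster, if any, of every node of $T$, and hence the piece containing $q$.

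The bound on search sizes in Appendix A.4 applies to these calls too. A union bound over levels and pairs of levels gives failure probability at most $1/n$. Every slack is $O(k^{2\varepsilon})$. The query therefore computes $O(k^{6\varepsilon}\mathrm{polylog}\,n)$ cells, each at cost $O^*(k^{1+20\varepsilon})$ including trimming. Since $26\varepsilon\le\delta$, part 1 follows. □
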